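# The Matrix–Vector Complexity of the Trust-Region Subproblem with One Additional Quadratic Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust-region subproblem (TRS) in $\mathbb R^n$ can be solved to accuracy $\epsilon$ with $O(\epsilon^{-1/2}\log n)$ matrix–vector products. Ho-Nguyen and Kılınç-Karzan obtain this rate from a convex reformulation, which stays exact under additional conic or hollow constraints that satisfy structural conditions. We show that the rate is unattainable without such conditions. For normalized data, small $\epsilon$, and $n$ at least a fixed power of $1/\epsilon$, every randomized algorithm needs $\Omega(\epsilon^{-1}\log n)$ products to minimize a quadratic over the intersection of the unit ball with one ellipsoid. This holds even if the ellipsoid is well conditioned and known in advance. It also holds for one ellipsoidal hollow that crosses the unit sphere. Conversely, we give an algorithm that handles any one additional quadratic constraint, up to a violation of $\epsilon$, with $O(\epsilon^{-1}(\log n+\log^7(1/\epsilon)))$ products. The two bounds agree up to a constant factor when $\log n\ge\log^7(1/\epsilon)$.

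## 1 Introduction

We consider the *trust-region subproblem* (TRS) with one additional quadratic constraint:
$$
\mathrm{Opt}:=\min_{y\in\mathbb R^n}\left\{h(y):=y^\top Qy+2g^\top y\ :\ \|y\|\le1,\quad f(y):=y^\top By+2b^\top y+\beta\le0\right\}.\tag{1}
$$
We assume that the problem is feasible, that $Q$ and $B$ are symmetric, and that $\|Q\|,\|B\|,\|g\|,\|b\|,|\beta|\le1$. Dropping the second constraint gives the *classical TRS*. When $B\succ0$, problem (1) is the Celis–Dennis–Tapia (CDT) problem [9], a TRS with one second-order cone constraint. When $B\prec0$, an ellipsoidal *hollow* is removed from the ball.

For large sparse data, the main cost of an algorithm is the number of matrix–vector products. In our model, the algorithm is given $g,b,\beta$, and one *product* returns $Qv$ and $Bv$ for a vector $v$ of its choice. The algorithm may be adaptive and randomized. Arithmetic is exact, and other computation is not charged. An *$\epsilon$-solution* is a point with
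$$
\|y\|\le1,\qquad f(y)\le\epsilon,\qquad h(y)\le\mathrm{Opt}+\epsilon .
$$

The classical TRS is well understood in this model. Hazan and Koren [11] solve it with $\epsilon^{-1/2}$ products, up to logarithmic factors. Ho-Nguyen and Kılınç-Karzan [12] improve this to $O(\epsilon^{-1/2}\log n)$, using one minimum eigenvalue computation followed by accelerated gradient descent on a convex reformulation. Carmon and Duchi [8] analyze Krylov methods for the same problem. Wang and Kılınç-Karzan [18] obtain the same exponent, under regularity assumptions, when the ball is *replaced* by a nonconvex quadratic constraint.

The eigenvector lower bound of Simchowitz, El Alaoui and Recht [17] shows that $\epsilon^{-1/2}\log n$ is optimal for the classical TRS when $n$ is polynomially large in $1/\epsilon$. Related lower bounds for eigenvalues and linear systems appear in [6, 10].

The reformulation in [12] also permits additional constraints of two kinds. It is exact under a conic constraint if some minimum eigenvector $v$ of $Q$ with $g^\top v\le0$ is a recession direction of that constraint [12, Condition 2.1]. It is also exact when hollows strictly inside the ball are removed [12, Condition 3.7]. An ellipsoid has no recession direction, so the CDT problem, a motivating example in [12], is not covered.

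Nevertheless, the CDT problem is solvable in polynomial time [3]; see also [16]. Under the usual regularity assumptions, the Hessian of its Lagrangian at an optimum has at most one negative eigenvalue [19]. Its convex relaxations continue to be strengthened [7]. One might therefore hope that a few more eigenvalue computations would replace the conditions of [12]. We show that they cannot, and we determine the loss.

(i) In Section 2, we prove that $\Omega(\epsilon^{-1}\log n)$ products are necessary when $\epsilon$ is small and $n\ge\epsilon^{-C}$, for an absolute constant $C$ (Theorem 7). The bound holds for one fixed ellipsoid whose matrix has condition number at most $5$. It also holds when that ellipsoid is used as a hollow, and when only the optimal value is requested.

(ii) In Section 3, we find an $\epsilon$-solution of any instance of (1), with constant probability, using $O(\epsilon^{-1}(\log n+\log^7(2/\epsilon)))$ products (Theorem 11). We assume neither convexity of $f$ nor exactness of any relaxation.

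To our knowledge, the best previous lower bound for (1) was the $\Omega(\epsilon^{-1/2}\log n)$ inherited from [17]. We also know of no earlier algorithm for (1) whose number of products is polynomial in $1/\epsilon$ and $\log n$.

Our lower bound follows [17] in using a Gaussian matrix with a spike close to the detection threshold. That paper gains a factor $r$ by asking for $r$ eigenvectors. Problem (1) asks for a single vector, so a different mechanism is needed. We hide one spike among $\Theta(\epsilon^{-1/2})$ eigenvalue problems that share the same unknown matrix, and show that sharing products among them saves at most a constant factor.

Our upper bound rests on the principle that solvability of quadratic inequalities is governed by the inertia of their aggregations. This principle is developed by Agrachev and Lerario [2], and applied to three quadrics by Blekherman and Dunbar [4]. We prove the elementary form of it that we need.

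*Notation.* Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. Eigenvalues are ordered as $\lambda_1\le\lambda_2\le\cdots$. The *compression* of a symmetric matrix to a subspace is the operator of its quadratic form restricted to that subspace. A *GOE matrix* of order $d$ is symmetric, with independent centered Gaussian entries of variance $1/d$ above the diagonal and $2/d$ on it. Logarithms are natural, and all implied constants are absolute.

## 2 A Lower Bound for One Ellipsoid or One Hollow

We first show that (1) can express a choice among many eigenvalue problems. We then construct a random family of such problems and bound the rate at which an algorithm learns about it.

### 2.1 Encoding a Family of Eigenvalue Problems

Fix positive integers $d,m,N$ with $2d+Nm+2\le n$, and numbers $s_1,\dots,s_N\in[0,1/4]$. Our variables are $s,s'\in\mathbb R$, $u,u'\in\mathbb R^d$, $e=(e_1,\dots,e_N)\in(\mathbb R^m)^N$, and a vector $o$ that fills the remaining dimensions. Put
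$$
\phi=(2s,u,e_1,\dots,e_N,0),\qquad \psi=(s',u',s_1e_1,\dots,s_Ne_N,o),
$$
$$
f_0=\|\psi\|^2-s^2,\qquad f_1=\|\phi\|^2+\|\psi\|^2-s^2-1,\qquad f_2=f_1+s-\langle\phi,\psi\rangle .
$$
In the coordinates
$$
y=\Big(\sqrt3\,s,\ s',\ u,\ u',\ \big((1+s_j^2)^{1/2}e_j\big)_{j\le N},\ o\Big)\in\mathbb R^n
$$
we have $f_1=\|y\|^2-1$. Expanding both sides verifies the identity
$$
\|\psi-s\phi\|^2=(1-s^2)f_0+s^2f_1+2s(f_2-f_1).\tag{2}
$$

Let $\mathcal H(u,e)$ be a quadratic form of norm at most $10$, and let $\sigma\in\{1,-1\}$. Define
$$
\Psi=f_0-2f_1-2\sigma f_2,\qquad f=\frac{\sigma f_2}{2},\qquad h=h_0+\frac{\Psi+\mathcal H}{20},\tag{3}
$$
where $h_0=-\Psi(0)/20$.

**Lemma 1.** *The data (3) form a normalized feasible instance of (1) with $\lambda_1(Q)<0$, $\frac16I\preceq\sigma B\preceq\frac56I$ and $f(0)=-\sigma/2$. Only $Q$ depends on $\mathcal H$. Moreover:*

*(a) Suppose that $\mathcal H(u,e)+\sum_j(s_j-s)^2\|e_j\|^2\ge0$ for all $s,u,e$. Then, for every $\epsilon\ge0$, the conditions $\|y\|\le1$ and $f(y)\le\epsilon$ imply $h(y)\ge h_0-\epsilon$.*

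*(b) Suppose that $\mathcal H(u,e)\le-\kappa\|(u,e)\|^2$ for some $\kappa>0$ and some nonzero $(u,e)$ with $e_j=0$ for all $j$ other than one index $i$. Then $\mathrm{Opt}\le h_0-\kappa/30$.*

*Proof.* We have $|\langle\phi,\psi\rangle|\le\frac12(\|y\|^2+s^2)\le\frac23\|y\|^2$, which gives the bounds on $B$. The quadratic part of $\Psi$ has norm at most $1+2+10/3<7$, so $\|Q\|\le1$. The coefficient of $s^2$ in $\Psi$ is $-7-6\sigma<0$, so $\lambda_1(Q)<0$. The bounds on $g,b,\beta$ are immediate. A unit vector $u$, with all other variables zero, is feasible.

For (a), note that $s^2\le1/3$, and hence $|s|\le1-s^2$. Also $f_1\le0$ and $|f_2|\le-\sigma f_2+4\epsilon$. Thus (2) gives
$$
0\le\|\psi-s\phi\|^2\le(1-s^2)(f_0+2|f_1|+2|f_2|)\le(1-s^2)(\Psi+8\epsilon).
$$
It follows that $\Psi+8\epsilon\ge\|\psi-s\phi\|^2\ge\sum_j(s_j-s)^2\|e_j\|^2$. Therefore $\Psi+\mathcal H\ge-8\epsilon$.

For (b), scale $(u,e)$ to have squared norm $1-4s_i^2\ge3/4$. Set $s=s_i$, $s'=2s_i^2$, $u'=s_iu$ and $o=0$. Then $\psi=s\phi$ and $\|\phi\|=1$, so $f_0=f_1=f_2=0$. This point is feasible and has $h\le h_0-3\kappa/80$. ∎

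### 2.2 The Hard Instances

Let $T$ be a sufficiently large power of two, and let $m$ be a multiple of $T$. Set
$$
d=\frac{T^3m}{64},\qquad N=\Big\lfloor\frac T{2000}\Big\rfloor,\qquad s_j=\frac{500j}{T},\qquad \gamma=\frac1{20000},\qquad\lambda=1+\frac2T .
$$
Choose $\chi_1,\dots,\chi_N\in\{\pm1\}^m$ orthogonal to each other and to the all-ones vector. Nonconstant rows of the Sylvester–Hadamard matrix of order $T$, repeated $m/T$ times, will do. Define the diagonal $d\times d$ matrices
$$
\bar D=\mathrm{Diag}\big(\tfrac{3T}4I_m,\ \alpha I_{d-m}\big),\qquad \Delta_i=\tfrac T4\,\mathrm{Diag}(\chi_i,0),\qquad D_i=\bar D+\Delta_i,
$$
where $\alpha\in[0.9,1]$ satisfies $\alpha^2=(1-41/T)/(1-64/T^3)$. The matrices $\bar D,\Delta_1,\dots,\Delta_N$ are orthogonal in the trace inner product, and
$$
\frac{\operatorname{tr}\bar D^2}{d}=1-\frac5T,\qquad \frac{\operatorname{tr}\Delta_i^2}{d}=\frac4T.\tag{4}
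$$
The numbers $\tau_k=\operatorname{tr}(D_i^k)/d$ do not depend on $i$. They satisfy $\tau_1\le1$, $\tau_2=1-1/T$ and $1/2\le\tau_3\le65$.

Let $P$ project onto the first $m$ coordinates, which we identify with $\mathbb R^m$. Let $P_i$ project onto the coordinates where $\chi_i=1$. With $D_*=\mathrm{Diag}(\frac T2I_m,\alpha I_{d-m})$, we have
$$
D_i^{-1}=D_*^{-1}-P_i/T.\tag{5}
$$
For a symmetric $d\times d$ matrix $M$, define
$$
\mathcal H(u,e)=u^\top\Big(D_*^{-1}+\tau_1I+\frac\gamma TP+\frac\gamma{T^2}I-M\Big)u+\sum_{j=1}^N\Big(\frac{\|e_j\|^2}{T^2}-\frac{2\langle e_j,P_ju\rangle}{T^{3/2}}\Big).\tag{6}
$$
This form has norm at most $10$ whenever $\|M\|\le5$. We consider the following distributions, in which $W$ is a GOE matrix of order $d$.

- Under $\mathbb P_0$, we take $M=W$.
- Under $\mathbb P_i$, for $1\le i\le N$, we take $M=W+\lambda xx^\top$, where $x\sim\mathcal N(0,D_i/d)$ is independent of $W$.

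We write $X\approx Y$ if $\|X-Y\|\le(T\log d)^{O(1)}d^{-1/2}$. We assume $d\ge T^{C_0}$, where the absolute constant $C_0$ is so large that each factor $(T\log d)^{O(1)}$ below is at most $d^{0.01}$.

For independent $\xi_t\sim\mathcal N(0,I/d)$ and a fixed diagonal matrix $X$ of norm $T^{O(1)}$, Bernstein's inequality gives
$$
\xi_t^\top X\xi_{t'}\approx \mathbf 1_{\{t=t'\}}\operatorname{tr}(X)/d\tag{7}
$$
with failure probability $e^{-\Omega(\log^2d)}$. We may therefore use polynomially many such estimates at once.

The next lemma is the standard Gaussian conditioning argument, used in similar forms in [5, 17].

**Lemma 2.** *Let $\xi_t\sim\mathcal N(0,I/d)$ and $\zeta_t\sim\mathcal N(0,1/d)$, for $1\le t\le d$, be independent. Let $v_1,\dots,v_d$ be orthonormal, where $v_t$ depends only on $(\xi_k,\zeta_k)_{k<t}$ and on an independent seed. Define a symmetric matrix $W$ by*
$$
v_t^\top Wv_k=\langle v_t,\xi_k\rangle\quad(t>k),\qquad v_t^\top Wv_t=\langle v_t,\xi_t\rangle+\zeta_t .\tag{8}
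$$
*Then $W$ is a GOE matrix independent of the seed.*

*Proof.* Condition on the seed and the first $t-1$ steps. We show by backward induction that the compression of $W$ to $\{v_1,\dots,v_{t-1}\}^\perp$ has independent Gaussian entries with the GOE variances.

Its diagonal entry at $v_t$ has variance $2/d$. The rest of that column is the projection of $\xi_t$ onto $\{v_1,\dots,v_t\}^\perp$, which is independent of the diagonal entry and has the required law. By induction, the remaining block has the required law conditionally on $(\xi_t,\zeta_t)$. ∎

**Lemma 3.** *Under $\mathbb P_0$, with probability at least $0.99$, we have $\|M\|\le5$ and the hypothesis of Lemma 1(a) holds.*

*Proof.* For unit vectors $u,v$,
$$
\mathbb E(u^\top Wu-v^\top Wv)^2=\frac4d\big(1-\langle u,v\rangle^2\big)\le\frac4d\|u-v\|^2 .
$$
The Sudakov–Fernique inequality [1] states that, of two Gaussian processes with equal means, the one with smaller mean-square increments has the smaller expected supremum. Hence, for $D\succ0$ and $\xi\sim\mathcal N(0,I/d)$,
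$$
\mathbb E\,\lambda_{\max}(W-D^{-1})\le\mathbb E\max_{\|u\|=1}\big(2\langle\xi,u\rangle-u^\top D^{-1}u\big)\le\mathbb E\,\xi^\top D\xi=\frac{\operatorname{tr}D}{d}.
$$
By Gaussian concentration, this eigenvalue exceeds its mean by $r$ with probability at most $e^{-dr^2/4}$. Apply this with $D=D_i$, and also to $\pm W$ with $D=I$. With probability $1-o(1)$,
$$
\|W\|\le3,\qquad W\preceq D_i^{-1}+(\tau_1+\gamma T^{-2})I\quad\text{for all }i.\tag{9}
$$

Fix $s$ and $u$, and choose $i$ with $s_i$ nearest to $s$. Add $\sum_j(s_j-s)^2\|e_j\|^2$ to (6) and minimize over $e$. The terms involving $e$ then contribute
$$
-\sum_j\frac{T^{-3}\|P_ju\|^2}{T^{-2}+(s_j-s)^2}\ \ge\ -\frac{\|P_iu\|^2}T-\frac{2\|Pu\|^2}{500^2\,T}\sum_{k\ge1}\frac1{(k-\frac12)^2}\ \ge\ -\frac{\|P_iu\|^2+\gamma\|Pu\|^2}{T}.
$$
The claim follows from (5) and (9). ∎

**Lemma 4.** *Under each $\mathbb P_i$ with $i\ge1$, with probability at least $0.99$, we have $\|M\|\le5$ and the hypothesis of Lemma 1(b) holds with $\kappa=\gamma T^{-2}$.*

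*Proof.* Write $D=D_i$ and $x=D^{1/2}\xi_0$, where $\xi_0\sim\mathcal N(0,I/d)$. The norm bound follows from $\|W\|\le3$ and $\|x\|^2\approx\tau_1$.

Let $K=T^2$. Generate $W$ as in Lemma 2, with seed $\xi_0$, taking $v_1,\dots,v_K$ to be the Gram–Schmidt orthonormalization of
$$
w_1=D^{3/2}\xi_0,\qquad w_{t+1}=D\xi_t\quad(1\le t<K).
$$
By (7), the Gram matrix of these vectors is $\approx\mathrm{Diag}(\tau_3,\tau_2,\dots,\tau_2)$. Hence $v_1\approx w_1/\sqrt{\tau_3}$, and $v_t\approx w_t/\sqrt{\tau_2}$ for $t\ge2$. By (7) and (8), $v_t^\top Wv_k\approx\tau_1/\sqrt{\tau_2}$ when $|t-k|=1$, and $v_t^\top Wv_k\approx0$ for all other $t,k\le K$.

Put $a_t=(\tau_3\tau_2^{t-1})^{1/2}$ and $S=\sum_{t<K}a_t^2$, so that $S+a_K^2\le65T$. Consider
$$
u=w_1+\sum_{t<K}a_tw_{t+1}\approx\sum_{t\le K}a_tv_t .
$$
The preceding estimates and (7) give
$$
u^\top Wu\approx2\tau_1S,\qquad u^\top D^{-1}u\approx\tau_2+\tau_1S,\qquad\|u\|^2\approx S+a_K^2,\qquad\langle x,u\rangle\approx\tau_2,
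$$
$$
\|Pu\|^2\approx\frac{\operatorname{tr}(PD^3)}d+S\,\frac{\operatorname{tr}(PD^2)}d\le64+65\cdot64 .
$$
In particular, $\|u\|^2+T\|Pu\|^2\le5000T$. The terms containing $S$ cancel in
$$
u^\top(D^{-1}+\tau_1I-M)u\approx\tau_2(1-\lambda\tau_2)+\tau_1a_K^2 .
$$
Here $\lambda\tau_2=1+1/T-2/T^2$ and $a_K^2=O(e^{-T})$, so the left side is at most $-1/(2T)$.

Set $e_i=\sqrt T\,P_iu$, and $e_j=0$ for $j\ne i$. By (5) and (6),
$$
\mathcal H(u,e)\le-\frac1{2T}+\frac{\gamma}{T^2}\cdot5000T=-\frac1{4T},\qquad\|(u,e)\|^2\le5000T .
$$
This proves the lemma. ∎

### 2.3 Complexity of Distinguishing the Instances

The source of the extra factor $N$ is the following deterministic lemma. In its application, $L_0$ describes progress common to all $N$ problems, and $L_i$ describes progress specific to problem $i$.

**Lemma 5.** *Let $L_0,\dots,L_N$ be strictly lower triangular $q\times q$ matrices with*
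$$
L_0L_0^\top+\frac T5\sum_{i=1}^NL_iL_i^\top\preceq I.\tag{10}
$$
*Then at least $0.9N$ indices $i\ge1$ satisfy*
$$
\|(I-L_0-L_i)^{-1}\|\le q\exp\Big(\frac12+\frac{25q}{NT}\Big).
$$

*Proof.* Let $R=(I-L_0)^{-1}=\sum_{k<q}L_0^k$. Then $\|R\|\le q$, the diagonal entries of $R$ equal one, and $RL_0=R-I$. Therefore
$$
\sum_{i=1}^N\|RL_i\|_F^2\le\frac5T\operatorname{tr}\big(R(I-L_0L_0^\top)R^\top\big)=\frac5T\operatorname{tr}(R+R^\top-I)=\frac{5q}T .
$$
Thus $X=RL_i$ satisfies $\|X\|_F^2\le50q/(NT)$ for at least $0.9N$ indices.

We finish with the finite-dimensional case of Carleman's resolvent inequality. Since $X$ is strictly lower triangular, the squared singular values $z_j$ of $I-X$ have product $1$ and sum $q+\|X\|_F^2$. Hence
$$
\sum_j(z_j-1-\log z_j)=\|X\|_F^2 .
$$
Every summand is nonnegative, so $-\log z_j\le1+\|X\|_F^2$. This gives $\|(I-X)^{-1}\|\le\exp\big((1+\|X\|_F^2)/2\big)$. Finally, $I-L_0-L_i=(I-L_0)(I-X)$. ∎

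**Lemma 6.** *Suppose an algorithm makes $q\le NT(\log d)/300$ products with $M$. Every event $\mathcal A$ determined by its run satisfies*
$$
\frac1N\sum_{i=1}^N\mathbb P_i(\mathcal A)\ge0.8\,\big(\mathbb P_0(\mathcal A)-0.01\big).
$$

*Proof.* We may assume that the queries $v_1,\dots,v_q$ are orthonormal. Generate $W$ by Lemma 2. Put $r_t=\xi_t$ under $\mathbb P_0$, and $r_t=\xi_t+\lambda\langle x,v_t\rangle x$ under $\mathbb P_i$. In both cases,
$$
Mv_t=r_t+\zeta_tv_t+\sum_{k<t}\big(\langle v_t,r_k\rangle-\langle v_k,r_t\rangle\big)v_k .
$$
The run is thus a function of the $r_t$, the $\zeta_t$ and the algorithm's seed.

Let $V=[v_1,\dots,v_q]$ and $\Xi=[r_1,\dots,r_q]$. Multiplying the densities of the successive Gaussian shifts gives the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ on these data:
$$
\Lambda_i=\mathbb E_{x\sim\mathcal N(0,D_i/d)}\exp\Big(d\lambda\langle V^\top x,\Xi^\top x\rangle-\frac{d\lambda^2}2\|x\|^2\|V^\top x\|^2\Big).\tag{11}
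$$
It suffices to show that, with $\mathbb P_0$-probability at least $0.99$, we have $\Lambda_i\ge0.95$ for at least $0.9N$ indices.

*Step 1: the triangular matrices.* Under $\mathbb P_0$, the columns of $\Xi$ are independent $\mathcal N(0,I/d)$ vectors. The following statements hold together with probability at least $0.99$.

First, (7) gives $\|\Xi\|\le2$ and $\Xi^\top D_i\Xi\approx\tau_1I$ for all $i$.

Second, by (4), (7) and trace orthogonality, the columns of
$$
\Big[(1-5/T)^{-1/2}\bar D\Xi,\ \ (T/4)^{1/2}\Delta_1\Xi,\ \dots,\ (T/4)^{1/2}\Delta_N\Xi\Big]\tag{12}
$$
have Gram matrix $\approx I$.

Third, let $L_0$ and $L_i$ be the strictly lower triangular parts of $\lambda V^\top\bar D\Xi$ and $\lambda V^\top\Delta_i\Xi$. For $k\ge t$, the vector $r_k$ is independent of $v_t$. Each discarded entry is therefore conditionally Gaussian, with mean zero and variance $O(T^2/d)$. Hence $L_0\approx\lambda V^\top\bar D\Xi$ and $L_i\approx\lambda V^\top\Delta_i\Xi$.

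Multiplying (12) by $V^\top$ does not increase its norm. Consequently,
$$
\frac{L_0L_0^\top}{\lambda^2(1-5/T)}+\frac T{4\lambda^2}\sum_{i=1}^NL_iL_i^\top\preceq(1+d^{-0.49})I .
$$
Since $\lambda^2(1-5/T)\le1-1/T$ and $4\lambda^2\le4.5$, inequality (10) follows. By Lemma 5, at least $0.9N$ indices satisfy
$$
\|(I-L_0-L_i)^{-1}\|\le e^{1/2}q\,d^{1/12}\le d^{0.1}.
$$

Fix such an index. Write $D=D_i$ and $J=I-\lambda V^\top D\Xi$. The matrix $J$ is within $d^{-0.49}$ of $I-L_0-L_i$, whose determinant is one. Thus
$$
\|J^{-1}\|\le2d^{0.1},\qquad|\det J|\le(1+d^{-0.39})^q=1+o(1).\tag{13}
$$

*Step 2: the integral.* In (11), write $x=D^{1/2}z/\sqrt d$ with $z\sim\mathcal N(0,I)$, and put $a=V^\top D^{1/2}z$. Make the linear change of variables
$$
z'=z-\lambda D^{1/2}\Xi a .
$$
Its determinant is $\det J$, and
$$
\|z'\|^2=\|z\|^2-2\lambda a^\top\Xi^\top D^{1/2}z+\lambda^2a^\top\Xi^\top D\Xi a .
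$$
We obtain the exact formula
$$
\Lambda_i=\frac1{|\det J|}\,\mathbb E_{z'\sim\mathcal N(0,I)}\exp\Big(\frac{\lambda^2}2a^\top\big(\Xi^\top D\Xi-\|x\|^2I\big)a\Big),\tag{14}
$$
where now $a=J^{-1}V^\top D^{1/2}z'$ and $x=(D^{1/2}z'+\lambda D\Xi a)/\sqrt d$.

With probability at least $0.98$ over $z'$, we have $\|V^\top D^{1/2}z'\|^2\le100qT$ and $z'^\top Dz'/d\approx\tau_1$. On this event, (13) gives $\|a\|\le d^{0.12}$, and then $\big|\|x\|^2-\tau_1\big|\le d^{-0.36}$. The exponent in (14) is therefore $O(d^{-0.12})$ in absolute value. The integrand is nonnegative elsewhere, so $\Lambda_i\ge0.95$. ∎

**Theorem 7.** *There are absolute constants $c,C,\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, $n\ge\epsilon^{-C}$ and $\sigma\in\{1,-1\}$. There are fixed normalized data $g,B,b,\beta$, with nonempty feasible set and with*
$$
\tfrac16I\preceq\sigma B\preceq\tfrac56I,\qquad f(0)=-\sigma/2,
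$$
*for which the following holds. Any randomized algorithm that returns an $\epsilon$-solution with probability at least $2/3$, for every symmetric $Q$ with $\|Q\|\le1$ and $\lambda_1(Q)<0$, needs at least $c\,\epsilon^{-1}\log n$ products in the worst case. The same bound holds for estimating $\mathrm{Opt}$ within $\epsilon$.*

*Proof.* Let $T$ be the largest power of two with $\epsilon\le10^{-7}T^{-2}$. Let $m$ be the largest multiple of $T$ with $3d\le n$. For suitable $C$ and $\epsilon_0$, we have $d\ge n/6\ge T^{C_0}$ and $2d+Nm+2\le n$.

Use the instance given by (3) and (6). One product with $Q$ can be simulated by one product with $M$. By Lemmas 1, 3 and 4, in each of the following cases the instance is admissible and the statement holds with probability at least $0.99$.

- Under $\mathbb P_0$, we have $\mathrm{Opt}\ge h_0$, and every $\epsilon$-solution has value at least $h_0-\epsilon$.
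- Under $\mathbb P_i$ with $i\ge1$, we have $\mathrm{Opt}\le h_0-\gamma/(30T^2)\le h_0-16\epsilon$.

Suppose an algorithm as in the theorem uses at most $q-1$ products, where $q\le NT(\log d)/300$. Stop it at this budget on all inputs. If it returns a point, use one more product to evaluate $h$ there. Let $\mathcal A$ be the event that the resulting value or estimate exceeds $h_0-2\epsilon$.

Then $\mathbb P_0(\mathcal A)\ge0.66$ and $\mathbb P_i(\mathcal A)\le0.34$ for every $i\ge1$. This contradicts Lemma 6. Since $NT\log d=\Omega(\epsilon^{-1}\log n)$, the theorem follows. ∎

*Remark 2.1.* The feasible set in Theorem 7 does not depend on $Q$, so the bound holds even if projections onto it are free. In particular, the CDT problem cannot be reduced to $o(\epsilon^{-1/2})$ subroutine calls that each cost $O(\epsilon^{-1/2}\log n)$ products. The choice $\sigma=1$ shows that the rate of [12] cannot survive the removal of its Condition 2.1. The choice $\sigma=-1$ does the same for its Condition 3.7. ♦

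## 3 A Nearly Matching Algorithm

We now construct a subspace $\mathcal V$ that contains an $\epsilon$-solution and has dimension independent of $n$. Assume $0<\epsilon\le1$, and put
$$
\eta=\epsilon/500,\qquad C(t)=(1-t)Q+tB\quad(0\le t\le1).
$$
We may assume $n\ge5$, since $n$ products reveal all the data.

### 3.1 Approximating the Third Eigenvalue of the Pencil

We use the guarantee of Kuczyński and Woźniakowski [13] for the randomized Lanczos method. Given a symmetric operator of norm at most one and dimension at most $n$, the method uses $O(\eta^{-1/2}\log(n/\delta'))$ products. With probability at least $1-\delta'$, it returns a unit vector whose Rayleigh quotient is within $\eta$ of the minimum eigenvalue. For now, assume that all calls succeed.

To *evaluate* a point $t$, compute $z_1,z_2,z_3$ in turn. The vector $z_j$ is obtained by applying this method to the compression of $C(t)$ to $\{z_1,\dots,z_{j-1}\}^\perp$. Write
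$$
\theta_j(t)=z_j^\top C(t)z_j,\qquad\widehat S(t)=\sum_{j=1}^3\theta_j(t),\qquad S_k(t)=\sum_{j=1}^k\lambda_j(C(t)).
$$
Interlacing gives $\theta_j(t)\le\lambda_j(C(t))+\eta$, and Ky Fan's principle gives $\widehat S\ge S_3$. Hence
$$
S_3(t)\le\widehat S(t)\le S_3(t)+3\eta,\qquad\theta_3(t)\ge\lambda_3(C(t))-2\eta.\tag{15}
$$

We partition $[0,1]$ by bisection, in the manner of the sandwich algorithm for convex functions [15]. For an interval $[t_-,t_+]$ with midpoint $t_0$, evaluate these three points. Accept the interval if
$$
\widehat S(t_0)\le\tfrac12\big(\widehat S(t_-)+\widehat S(t_+)\big)+4\eta,
$$
and bisect it otherwise.

For an accepted interval, let $\mathcal U$ be the span of the vectors $z_1,z_2$ from its two endpoints. Let $\ell(t)$ be the affine function equal to $\theta_3-\eta$ at those endpoints.

**Lemma 8.** *The procedure evaluates $O(\eta^{-1/2})$ points. Let $\mathcal V$ be any subspace containing all the computed vectors, and let $\lambda_3^{\mathcal V}(t)$ be the third smallest eigenvalue of the compression of $C(t)$ to $\mathcal V$. On each accepted interval,*
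$$
C(t)\succeq\ell(t)I\ \text{ on }\mathcal U^\perp,\qquad\lambda_3^{\mathcal V}(t)\le\ell(t)+17\eta.\tag{16}
$$

*Proof.* The functions $S_2$ and $S_3$ are concave, and the slopes of $S_3$ lie in $[-6,6]$. A bar will denote the chord of a function over the interval under consideration.

If an interval is bisected, (15) gives $S_3(t_0)-\bar S_3(t_0)>\eta$. This difference is at most one quarter of the interval's length times the decrease in slope across it. Thus at most $\min\{2^k,3\cdot2^{-k}/\eta\}$ intervals of length $2^{-k}$ are bisected. Summing over $k$ proves the first claim.

The first inequality in (16) holds at both endpoints by the Lanczos guarantee for $z_3$. It holds between them by linearity.

For the second, let $Z$ consist of the three vectors computed at $t_0$, and put $A(t)=\operatorname{tr}(Z^\top C(t)Z)$. The affine function $A-\bar S_3$ is nonnegative at the endpoints and at most $7\eta$ at $t_0$. It is therefore at most $14\eta$ throughout the interval.

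For the compression to $\mathcal V$, the sum of the three smallest eigenvalues is at most $A(t)$. The sum of the two smallest is at least $S_2(t)\ge\bar S_2(t)$. Using (15), we get
$$
\lambda_3^{\mathcal V}(t)\le\bar S_3(t)-\bar S_2(t)+14\eta\le\ell(t)+17\eta.\qquad∎
$$

### 3.2 Two Auxiliary Results

The first result says that all the linear systems associated with one interval can be solved within a small subspace. It is a constructive version of a familiar fact about reduced bases for coercive problems; see [14]. We prove it in Appendix A.

**Lemma 9.** *Let $0\preceq K_1,K_2\preceq3I$, and let $v$ be a unit vector. Write $K(\vartheta)=\vartheta_1K_1+\vartheta_2K_2+\vartheta_3I$. With $O(\eta^{-1/2}\log^7(1/\eta))$ products with $K_1$ and $K_2$, one can compute a subspace of dimension $O(\log^6(1/\eta))$ that is within distance $\eta^4$ of $K(\vartheta)^{-1}v$ for every $\vartheta\in[0,1]^2\times[\eta,8]$.*

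The second result takes the place of strong duality. For a symmetric matrix $G$, let $G^-$ be obtained by applying $r\mapsto\max\{-r,0\}$ to its eigenvalues. Let $\mathcal S$ be the standard simplex in $\mathbb R^3$.

**Lemma 10.** *Let $G_0,G_1,G_2$ be symmetric $k\times k$ matrices, and write $G_\mu=\sum_j\mu_jG_j$ for $\mu\in\mathcal S$. Suppose that one vector $\xi_0$ satisfies $G_\mu^-\xi_0\ne0$ whenever $G_\mu$ has at most two negative eigenvalues. Then some $x$ satisfies $x^\top G_jx<0$ for $j=0,1,2$.*

*Proof.* The map $\mu\mapsto G_\mu^-$ is continuous and semialgebraic. The set of $\mu$ at which its rank is at most two is compact. Hence the hypothesis also holds for every $\xi$ in a neighborhood of $\xi_0$.

The semialgebraic set
$$
\{(\mu,\xi):\ \operatorname{rank}G_\mu^-\ge3,\ \ G_\mu^-\xi=0\}
$$
has dimension at most $2+(k-3)<k$. Its projection to the $\xi$-space has empty interior. We can therefore choose $\xi$ near $\xi_0$ so that $x(\mu):=G_\mu^-\xi$ is nonzero for all $\mu\in\mathcal S$. Then $x(\mu)^\top G_\mu x(\mu)<0$ for all $\mu$.

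By Kakutani's theorem, the correspondence
$$
\mu\longmapsto\arg\max_{\mu'\in\mathcal S}\ x(\mu)^\top G_{\mu'}\,x(\mu)
$$
has a fixed point. At that point, $\max_jx(\mu)^\top G_jx(\mu)=x(\mu)^\top G_\mu x(\mu)<0$. ∎

### 3.3 The Algorithm and Its Complexity

The algorithm has three steps.

1. Compute the partition of Section 3.1.
2. For each accepted interval, let $\Pi$ project onto $\mathcal U^\perp$. Let $K_1$ and $K_2$ be the compressions of $C(t_-)-\ell(t_-)I$ and $C(t_+)-\ell(t_+)I$ to $\mathcal U^\perp$. By (16), they satisfy the hypothesis of Lemma 9. Apply that lemma to each vector of an orthonormal basis of
$$
\mathcal E=\Pi\big(\operatorname{span}\{g,b\}+Q\,\mathcal U+B\,\mathcal U\big),\qquad\dim\mathcal E\le10 .
$$
3. Let $\mathcal V$ be the span of all the vectors $z_j$ and all the subspaces from Step 2. Compute the compressions of $Q$ and $B$ to $\mathcal V$. Return a minimizer of $h$ over $\{y\in\mathcal V:\|y\|\le1,\ f(y)\le\epsilon\}$.

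**Theorem 11.** *Let $\epsilon,\delta\in(0,1]$. For every normalized feasible instance of (1), the algorithm returns an $\epsilon$-solution with probability at least $1-\delta$, using*
$$
O\Big(\frac1\epsilon\Big(\log\frac n\delta+\log^7\frac2\epsilon\Big)\Big)
$$
*products. The problem in Step 3 has dimension $O(\epsilon^{-1/2}\log^6(2/\epsilon))$.*

*Proof.* Run each Lanczos call with failure probability a small constant multiple of $\delta\sqrt\eta$. Abort if the number of evaluations exceeds the bound in Lemma 8. The bounds on probability, products and dimension follow from Lemmas 8 and 9. It remains to show that $\mathcal V$ contains an $\epsilon$-solution when all calls succeed.

Let $\rho=40\eta$. On $\mathbb R\oplus\mathbb R^n$, define
$$
F_0=\begin{bmatrix}-\mathrm{Opt}&g^\top\\ g&Q\end{bmatrix}-\rho I,\qquad F_1=\begin{bmatrix}-1&0\\0&I\end{bmatrix}-\rho I,\qquad F_2=\begin{bmatrix}\beta&b^\top\\ b&B\end{bmatrix}-\rho I .
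$$
Write $F_\mu=\sum_j\mu_jF_j$. Since $|\mathrm{Opt}|\le3$, we have $\|F_\mu\|\le5$. Let $y^*$ be optimal for (1), and let $x^*$ be the unit vector in the direction $(1,y^*)$. Then
$$
x^{*\top}F_\mu x^*\le-40\eta\qquad\text{for all }\mu\in\mathcal S.\tag{17}
$$

Let $\widehat\Pi$ project onto $\mathbb R\oplus\mathcal V$, and let $G_j$ be the compression of $F_j$ to this subspace. We verify the hypothesis of Lemma 10 with $\xi_0=\widehat\Pi x^*$.

Suppose that $G_\mu$ has at most two negative eigenvalues. Put $\nu=\mu_0+\mu_2$ and $t=\mu_2/\nu$, taking $t=0$ if $\nu=0$. Choose an accepted interval containing $t$. The lower right block of $F_\mu$ is $\nu C(t)+(\mu_1-\rho)I$, so interlacing gives $\nu\lambda_3^{\mathcal V}(t)+\mu_1-\rho\ge0$. By (16),
$$
\nu\ell(t)+\mu_1-\rho\ge-17\eta.\tag{18}
$$

Thus $F_\mu\succeq-17\eta I$ on $\{0\}\oplus\mathcal U^\perp$, which has codimension at most five. Hence $F_\mu$ has at most five eigenvalues below $-20\eta$. By (17) and $\|F_\mu\|\le5$, the projection of $x^*$ onto their eigenvectors has squared norm at least $4\eta$. There is therefore a unit vector $w=(w_0,w')$ with
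$$
F_\mu w=-\kappa w,\qquad20\eta\le\kappa\le5,\qquad\langle w,x^*\rangle^2\ge\tfrac45\eta.\tag{19}
$$

We next show that $w$ is close to $\mathbb R\oplus\mathcal V$. Projecting the last $n$ rows of the eigenvalue equation onto $\mathcal U^\perp$ gives
$$
K(\vartheta)\,\Pi w'=-\Pi\big[w_0(\mu_0g+\mu_2b)+\nu C(t)(I-\Pi)w'\big].
$$
Here, writing $t=(1-r)t_-+rt_+$,
$$
\vartheta=\big(\nu(1-r),\ \ \nu r,\ \ \nu\ell(t)+\mu_1-\rho+\kappa\big).
$$
By (18) and (19), $\vartheta\in[0,1]^2\times[\eta,8]$. The right side of the projected equation lies in $\mathcal E$ and has norm at most $2$. Since $\mathcal U\subseteq\mathcal V$, Step 2 ensures that
$$
\|w-\widehat\Pi w\|\le2\sqrt{10}\,\eta^4\le2\eta^3 .
$$

It follows that
$$
\|(G_\mu+\kappa I)\widehat\Pi w\|=\|\widehat\Pi(F_\mu+\kappa I)(\widehat\Pi w-w)\|\le20\eta^3 .
$$
The component of $\widehat\Pi w$ in the nonnegative eigenspace of $G_\mu$ therefore has norm at most $20\eta^3/\kappa\le\eta^2$. If $G_\mu^-\widehat\Pi x^*$ were zero, then $\widehat\Pi x^*$ would lie in that eigenspace. This would give $|\langle w,x^*\rangle|\le\eta^2+2\eta^3$, contrary to (19).

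Lemma 10 now yields $x\in\mathbb R\oplus\mathcal V$ with $x^\top F_jx<0$ for all $j$. The inequality for $F_1$ forces the first coordinate of $x$ to be nonzero, so we may scale to $x=(1,y)$. Then
$$
\|y\|^2\le\frac{1+\rho}{1-\rho}\le1+3\rho,\qquad h(y)\le\mathrm{Opt}+3\rho,\qquad f(y)\le3\rho .
$$
Replacing $y$ by $y/\max\{1,\|y\|\}$ moves it by at most $3\rho/2$. Both $h$ and $f$ are $5$-Lipschitz on the ball of radius $\sqrt2$. The new point lies in $\mathcal V$ and is an $11\rho$-solution, and $11\rho\le\epsilon$. ∎

**Corollary 12.** *With the constants of Theorem 7, let $\epsilon\le\epsilon_0$ and $n\ge\epsilon^{-C}$. The number of products needed to find an $\epsilon$-solution of (1) with probability $2/3$ is $\epsilon^{-1}\log n$, up to a factor $O(\log^6(1/\epsilon))$. If also $\log n\ge\log^7(1/\epsilon)$, it is $\Theta(\epsilon^{-1}\log n)$. Both statements remain true when (1) is restricted to $B\succ0$, or to $B\prec0$.*

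*Remark 3.1.* The constraint violation can be removed when $f$ is convex and a point $y_0$ in the unit ball with $f(y_0)\le-\omega<0$ is known. If $y$ is an $\epsilon$-solution, then $(\omega y+\epsilon y_0)/(\omega+\epsilon)$ is feasible and has value at most $\mathrm{Opt}+\epsilon+8\epsilon/\omega$. The ellipsoid in Theorem 7 has $y_0=0$ and $\omega=1/2$. Thus Corollary 12 also holds with exact feasibility for CDT instances with $f(0)\le-1/2$. ♦

*Remark 3.2.* Our bounds count matrix–vector products. Theorem 7 does not restrict algorithms that read the entries of $Q$ directly. The remaining work in our algorithm consists of vector operations and one instance of (1) whose dimension is independent of $n$, for which polynomial-time approximation methods are available [3]. We have not optimized the exponent $C$ or the power of $\log(1/\epsilon)$, and we do not determine the complexity for $\epsilon^{-1/2}\ll n<\epsilon^{-C}$. ♦

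## Appendix A: Proof of Lemma 9

Round each coordinate of $\vartheta$ up to the nearest element of $\{\eta,2\eta,4\eta,\dots\}$, obtaining $\bar\vartheta$. There are $O(\log^3(1/\eta))$ possible results. Write $K=K(\vartheta)$ and $\bar K=K(\bar\vartheta)$. Then
$$
\eta I\preceq K\preceq\bar K\preceq2K+6\eta I\preceq8K,\qquad\bar K\preceq28I .
$$

A shifted Chebyshev polynomial gives a polynomial $p$ of degree $O(\eta^{-1/2})$ with $1/2\le r\,p(r)\le1$ for $r\in[\eta,28]$. Hence $K^{1/2}p(\bar K)K^{1/2}$ has its spectrum in $[1/16,1]$. The iteration
$$
x_0=0,\qquad x_{j+1}=x_j+p(\bar K)(v-Kx_j)
$$
therefore contracts $\|K^{1/2}(x_j-K^{-1}v)\|$ by a factor of at most $15/16$ per step. For some $k=O(\log(1/\eta))$, independent of $\vartheta$, we obtain $\|x_k-K^{-1}v\|\le\eta^4$.

Now hold $\bar\vartheta$ fixed. The recursion defines $x_k$ as a vector-valued polynomial in $\vartheta$ of degree less than $k$. By interpolation, all its values lie in the span of its values on a fixed $k\times k\times k$ grid. Each of those values costs $O(k\eta^{-1/2})$ products. Taking the span over all grid points and all choices of $\bar\vartheta$ gives the stated bounds. ∎
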